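# The value of finite adaptability in random scheduling problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bertsimas and Caramanis tested finite adaptability on random scheduling problems with $m$ products and $n$ stations, where the uncertainty set is the convex hull of $K$ independent random matrices. They reported the fraction of the gap between the static and completely adaptable values that $k$ contingency plans close. We determine the limit of this fraction for optimally chosen plans. We assume continuous variables, unit costs, and i.i.d. bounded nonnegative rates of positive variance, and we let $n\to\infty$ with $m/n\to\alpha$ and $K\ge2$ fixed. The gap is of order $n^{-1/2}$, and the fraction converges to a constant that does not depend on the law of the rates. This constant, and an asymptotically optimal choice of regions, are given by a deterministic covering problem on a simplex. If we then let $K\to\infty$, about $\exp(K^\gamma)$ plans, $0\le\gamma\le1$, close the fraction $1-\sqrt{1-\gamma}$, while polynomial adaptability of fixed degree $D$ closes $1-1/\sqrt{D+1}$. In this limit, affine adaptability closes about 29% of the gap and is worth $\exp(K^{1/2+o(1)})$ plans. If instead we let $k\to\infty$, the limiting gap that remains decays geometrically for $\alpha>1$, as $k^{-1/(K-1)}$ for $\alpha=1$, and as $k^{-2/(K-1)}$ for $\alpha<1$.

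## I. INTRODUCTION

In two-stage robust optimization, the second stage decision is a function of the uncertainty, and in practice this function is restricted to a simple class. Finite adaptability, proposed by Bertsimas and Caramanis [5], allows it to take $k$ values. Affine adaptability [3] and its polynomial extension [6] bound its degree. Examples in [5] show that neither finite nor affine adaptability dominates the other. They do not say what either is worth on a typical instance.

We study this question on a family of instances from [5] itself. There are $m$ products and $n$ stations, and $y_j$ is the operating time of station $j$. The matrix of completion rates is $B(\lambda)=\sum_{l=1}^K\lambda_lB^l$, where $\lambda$ is an unknown point of the probability simplex $\Delta_K$. The cost of serving a region $S\subseteq\Delta_K$ with one plan is

$$
\mathrm{Static}(S)\triangleq\left[\begin{array}{ll}\min: & \mathbf 1^\top y\\ \text{s.t.}: & B(\lambda)y\ge\mathbf 1,\quad\forall\lambda\in S\\ & y\ge0\end{array}\right].\tag{I.1}
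$$

In [5, Table I], the entries of the matrices $B^l$ are i.i.d. uniform. The table lists the percentage of the gap between the static and completely adaptable values that two and four heuristically chosen plans close. We ask whether the optimal percentages have limits for large problems, what determines them, and how they compare with the percentage for affine adaptability.

*Remark 1:* We take all station costs equal to one and all variables continuous. As in [5, Section VIII-B], there is no first stage decision other than the bound on the cost. In every result $n$ tends to infinity first, and limits in $K$ or $k$ are taken afterwards.

*Contributions and Paper Outline*

In this setting we obtain the following.

(1) We find the limit of the fraction of the gap closed by $k$ plans. It is attained by regions chosen without looking at the data.

(2) For large $K$, we find the exchange rate between the two hierarchies: degree $D$ is worth $\exp(K^{D/(D+1)+o(1)})$ plans.

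(3) For large $k$, we find the order of convergence of the limiting hierarchy. It has three regimes, according to whether products or stations are more numerous.

(4) We find how many stations per product are needed for $k$ plans to beat the cost of the problem with mean rates.

We compare these results with earlier work in the same order. (1) The closest work is the probabilistic analysis of El Housni and Goyal [10], who bound the approximation ratio of affine policies for right hand side uncertainty and a random recourse matrix. In our problem the recourse matrix is uncertain and all such ratios tend to one, so the question is decided by the exact second order term. We know of no earlier limit law for finite adaptability. (2) El Housni and Goyal [11] show that, in the worst case, polynomially many plans are not significantly better than one. We obtain matching exponents on random instances, for both hierarchies. (3) Kedad-Sidhoum, Medvedev and Meunier [13] correct the convergence statement of [5]. Kurtz [15] bounds the number of plans for integer recourse. Rezaei, Wei and Han [17] prove upper bounds that read $O(k^{-1/d})$ for Lipschitz problems with $d$-dimensional uncertainty. For our limiting problem, this is the true order only when $\alpha=1$. (4) The case of one scenario corresponds to Cover's threshold for the sign of a random matrix game [9].

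A single region in (I.1) is a random game, and we use methods from that literature. Berg and Engel [4] studied rectangular games by the replica method. Cosson and Massoulié [8] applied Gordon's inequality to Gaussian games; see also [22] for fluctuations. Bakhshi, Ostrowski and Tikhomirov [2] found the factor $\sqrt{2\log(m/n)}$ in random linear programs, and they also construct solutions by repairing violated constraints. The combination of Gordon's inequality with convex duality is due to [18], [20], and our passage to non-Gaussian entries follows the Lindeberg method of [14], [16].

Section II gives the definitions and Section III introduces the covering problem. Sections IV to VII prove the four results in turn.

## II. DEFINITIONS

### A. The Random Problem

Throughout, $K\ge2$ and $m/n\to\alpha\in(0,\infty)$. The entries of $B^1,\dots,B^K$ are independent and have a common law, which does not depend on $m$, $n$ or $K$. This law is supported on a bounded subset of $[0,\infty)$, and has mean $\mu$ and variance $\sigma^2>0$.

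We write $\mathrm{Static}=\mathrm{Static}(\Delta_K)$ and

$$
\mathrm{Adapt}_k\triangleq\inf_{\Delta_K=S_1\cup\dots\cup S_k}\ \max_j\ \mathrm{Static}(S_j),\qquad
\mathrm{CompAdapt}\triangleq\sup_{\lambda\in\Delta_K}\mathrm{Static}(\{\lambda\}).
$$

The regions may overlap. Let $\mathrm{Poly}_D$ be the infimum of $\max_\lambda\mathbf 1^\top y(\lambda)$ over polynomial maps $y$ of degree at most $D$ that satisfy $y(\lambda)\ge0$ and $B(\lambda)y(\lambda)\ge\mathbf 1$ on $\Delta_K$. Affine adaptability is the case $D=1$. The fraction of the gap closed by a value $Z$ is

$$
\mathrm{Frac}(Z)\triangleq\frac{\mathrm{Static}-Z}{\mathrm{Static}-\mathrm{CompAdapt}}.
$$

Let $G^l$ have entries $(B^l_{ij}-\mu)/\sigma$, and let $G(\lambda)=\sum_l\lambda_lG^l$. We stack these matrices into an $mK\times n$ matrix $G$, with one block of $K$ rows for each product. Rescaling $y$ in (I.1) gives

$$
\mathrm{Static}(S)=\Big(\mu+\frac{\sigma\kappa_n(S)}{\sqrt n}\Big)^{-1},\qquad
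\kappa_n(S)\triangleq\sqrt n\,\max_{y\in\Delta_n}\ \inf_{i,\ \lambda\in S}(G(\lambda)y)_i.\tag{II.2}
$$

We call $\kappa_n(S)$ the *margin* of $S$.

We write $|x|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\Pi_{\mathcal C}$ for the projection onto a closed convex cone $\mathcal C$. The letters $g$ and $h$ denote independent standard Gaussian variables or vectors. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$, with $K$ fixed. Positive constants $c,C$ may change from line to line.

### B. Probabilistic Tools

We use two results on Gaussian vectors.

*Gordon's inequality* [12]. Let $U,V$ be compact and let $Q$ be continuous. Let the matrix $\Gamma$ and the scalar $\xi$ be independent and standard Gaussian. Then

$$
\mathbb E\max_{u\in U}\min_{v\in V}\big[u^\top\Gamma v+\xi|u||v|+Q(u,v)\big]\le
\mathbb E\max_{u\in U}\min_{v\in V}\big[|v|g^\top u+|u|h^\top v+Q(u,v)\big].\tag{II.3}
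$$

*Talagrand's inequality* [19]. If $x$ is Gaussian with identity covariance and $E$ is closed, then

$$
\mathbb E\,\mathrm{dist}(x,E)^2\le2\log\big(1/\mathbb P(x\in E)\big).\tag{II.4}
$$

This is the transportation inequality applied to the law of $x$ conditioned on $E$.

We also use symmetrization, the contraction principle, the Efron–Stein and Gaussian Poincaré inequalities, and Chebyshev's association inequality, all in their standard forms [7]. Finally, an $M\times N$ matrix with independent, centered, uniformly subgaussian entries has expected squared operator norm $O(M+N)$ [21].

## III. A COVERING PROBLEM ON THE SIMPLEX

In this section we attach a deterministic price $a(S)$ to each region. From now on, a *region* is a nonempty compact convex subset of $\Delta_K$.

For scalar $h$, define

$$
\psi(\tau)\triangleq\|(h+\tau)_+\|,\qquad\chi(\tau)\triangleq\psi(\tau)-\tau\psi'(\tau).
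$$

We have $\psi\psi'=\mathbb E(h+\tau)_+$ and $\psi\chi=\mathbb E\,h(h+\tau)_+=\mathbb P(h>-\tau)$. The Cauchy–Schwarz inequality gives $0<\psi'<1$ and $\psi''>0$. Moreover, $\psi'(\tau)\to1$ as $\tau\to\infty$, and $\chi$ is positive and tends to zero as $|\tau|\to\infty$. Since $\chi'=-\tau\psi''$, the maximum of $\chi$ is $\chi(0)=1/\sqrt2$.

Let $\Pi_S$ be the projection onto the cone generated by a region $S$, and define

$$
\psi_S(\theta)\triangleq\|\Pi_S(g+\theta\mathbf 1)\|=\Big\|\max_{\lambda\in S}\frac{(\theta+\lambda^\top g)_+}{|\lambda|}\Big\|.\tag{III.5}
$$

This function is continuously differentiable, with $\psi_S\psi_S'=\mathbb E\,\mathbf 1^\top\Pi_S(g+\theta\mathbf 1)>0$. For $\lambda\in S$,

$$
\psi(\theta/|\lambda|)=\psi_{\{\lambda\}}(\theta)\le\psi_S(\theta)\le\psi_{\Delta_K}(\theta)=\sqrt K\,\psi(\theta).\tag{III.6}
$$

Thus $\psi_S$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. We define

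$$
\theta_S(\tau)\triangleq\psi_S^{-1}\big(\chi(\tau)/\sqrt\alpha\big),\qquad
a(S)\triangleq-\max_{\tau\in\mathbb R}\frac{\theta_S(\tau)}{\psi'(\tau)}.\tag{III.7}
$$

Let $a_*(\alpha)$ be the number obtained from (III.7) with $\psi$ in place of $\psi_S$.

**Lemma 1:** With constants depending only on $\alpha$ and $K$, we have

**(a)** The maximum in (III.7) is attained. The function $a$ is nondecreasing under inclusion and Lipschitz in the Hausdorff distance.

**(b)** $a(\{\lambda\})=|\lambda|\,a_*(\alpha)$ and $a(\Delta_K)=a_*(K\alpha)$. The sign of $a(S)$ is that of $2\alpha\psi_S(0)^2-1$. In particular, the sign of $a_*(\alpha)$ is that of $\alpha-1$.

**(c)** $a(S)\ge a(\{\lambda\})+c\,\mathrm{diam}(S)$ for every $\lambda\in S$.

PROOF. **(a)** By (III.6), the ratio in (III.7) is bounded below at $\tau=0$ and tends to $-\infty$ as $|\tau|\to\infty$, uniformly in $S$. So the maximum is attained in a compact interval $J$ that does not depend on $S$. For $\tau\in J$, all the numbers $\theta_S(\tau)$ lie in one bounded interval $\Theta$.

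On $\Theta$, both $\psi_S$ and $\psi_S'$ lie between positive constants. This follows from (III.5) and $|x|\le\mathbf 1^\top x\le\sqrt K|x|$ for $x\ge0$. Also by (III.5), $\psi_S(\theta)$ is monotone in $S$, and it is Lipschitz in $S$ uniformly on $\Theta$. The claims follow on passing to the inverse functions.

**(b)** The two formulas follow from (III.6). The maximum in (III.7) has the sign of $\max_\tau\theta_S(\tau)=\psi_S^{-1}(1/\sqrt{2\alpha})$.

**(c)** Choose $\lambda'\in S$ with $\ell=|\lambda'-\lambda|\ge\mathrm{diam}(S)/2$. The angle $\phi\le\pi/2$ between $\lambda$ and $\lambda'$ satisfies $c\ell\le\phi\le C\ell$. For $\theta\in\Theta$, put $X=(\theta+\lambda^\top g)/|\lambda|$, and define $X'$ from $\lambda'$ in the same way. Then

$$
X'-X=\theta\Big(\frac1{|\lambda'|}-\frac1{|\lambda|}\Big)+(\cos\phi-1)\frac{\lambda^\top g}{|\lambda|}+Z\sin\phi,
$$

where $Z$ is standard Gaussian and independent of $X$. For a large enough constant $C$, we have $X'\ge X+\ell$ on the event $\{1\le X\le2,\ Z\ge C\}$. The probability of this event is bounded below. Hence

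$$
\psi_S(\theta)^2\ge\mathbb E\max(X_+,X'_+)^2\ge\psi_{\{\lambda\}}(\theta)^2+c\ell .
$$

The bounds from part (a) now give $\theta_S(\tau)\le\theta_{\{\lambda\}}(\tau)-c\ell$ on $J$. Since $0<\psi'<1$, the claim follows. $\square$

The covering problem is

$$
a_k\triangleq\min_{\Delta_K=S_1\cup\dots\cup S_k}\ \max_j\ a(S_j),\tag{III.8}
$$

where the $S_j$ are regions. The minimum exists because such covers form a compact set in the Hausdorff distance. By Lemma 1, $a_k$ decreases to

$$
a_\infty\triangleq\max_\lambda a(\{\lambda\})=\begin{cases}a_*(\alpha),&\alpha\ge1,\\ a_*(\alpha)/\sqrt K,&\alpha\le1,\end{cases}
$$

and $a_1>a_\infty$.

## IV. THE LIMIT OF THE HIERARCHY

We now show that (III.8) governs the random problem.

**Proposition 1:** Fix $K$ and $k$. Under the assumptions of Section II-A, the following limits hold in probability as $n\to\infty$.

**(a)** For every region $S$, $\ \sqrt n\,(\mathrm{Static}(S)-1/\mu)\to(\sigma/\mu^2)\,a(S)$.

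**(b)** The same holds for $\mathrm{Adapt}_k$ with $a_k$, and for $\mathrm{CompAdapt}$ with $a_\infty$. Consequently,

$$
\sqrt n\ \frac{\mathrm{Static}-\mathrm{CompAdapt}}{\mathrm{Static}}\to\frac\sigma\mu\,(a_1-a_\infty),\qquad
\mathrm{Frac}(\mathrm{Adapt}_k)\to\frac{a_1-a_k}{a_1-a_\infty}.
$$

**(c)** If $S_1,\dots,S_k$ is optimal in (III.8), then $\sqrt n\,(\max_j\mathrm{Static}(S_j)-\mathrm{Adapt}_k)\to0$.

The limiting fraction and the regions in part (c) depend only on $\alpha$, $K$ and $k$. Choosing optimal regions is NP-hard in general [5], but here one choice is asymptotically optimal for most instances.

The proof uses two lemmas. The first removes small constraint violations at a small cost. The second constructs solutions whose violations are small. We apply them to both the primal and the dual problem.

### A. Repairing Violated Constraints

**Lemma 2:** Let $\Gamma$ be an $M\times N$ matrix, with $M/N\to\beta\in(0,\infty)$. Suppose its entries are i.i.d. with mean zero, variance one, and $\mathbb Ee^{t\Gamma_{11}}\le e^{b^2t^2/2}$ for all $t$. There are $c_0>0$ and $R\le C\sqrt{\log(2+\beta)}$, with $c_0$ and $C$ depending only on $b$, such that with probability tending to one:

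**(a)** $\sqrt N\max_j(\Gamma^\top p)_j\ge c_0\sqrt N\,|p|-R\,|p|_1$ for all $p\in\mathbb R^M$.

**(b)** For all $\varepsilon>0$ and all $f\in\mathbb R^M$ with $|f|\le c_0\varepsilon\sqrt N$, some $y\in\Delta_N$ satisfies $\varepsilon\sqrt N\,\Gamma y\ge f-\varepsilon R\mathbf 1$.

PROOF. **(a)** Form $N'=\lfloor N/2\rfloor$ disjoint pairs of columns $X_j,X_j'$, and set

$$
Z(p)=\frac1{N'}\sum_{j=1}^{N'}\max(p^\top X_j,\,p^\top X_j')\le\max_j(\Gamma^\top p)_j .
$$

The fourth moment of $p^\top(X_1-X_1')$ is at most $C|p|^4$. By Hölder's inequality, $\mathbb EZ(p)=\frac12\mathbb E|p^\top(X_1-X_1')|\ge2c_0|p|$ for some $c_0>0$. Let

$$
\mathcal T=\{p:\ |p|\le1,\ |p|_1\le\delta\sqrt N\},\qquad U=\max_{p\in\mathcal T}\,\big(\mathbb EZ(p)-Z(p)\big).
$$

Write $\max(x,x')=x+(x'-x)_+$. Symmetrization and contraction bound $\mathbb EU$ by two terms of the form $CN^{-1/2}\,\mathbb E\max_{p\in\mathcal T}p^\top\xi$, where the coordinates of $\xi$ are subgaussian with constant at most $2b$. For every $L>0$ and $p\in\mathcal T$,

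$$
p^\top\xi\le\delta\sqrt N\,L+\Big(\sum_i(|\xi_i|-L)_+^2\Big)^{1/2}.
$$

Hence $\mathbb EU\le C\delta L+C\sqrt\beta\,e^{-cL^2}$ for large $N$. Taking first $L$ and then $1/\delta$ to be suitable multiples of $\sqrt{\log(2+\beta)}$, we obtain $\mathbb EU\le c_0/2$.

Let $p^*$ attain $U$. Resampling the $j$th pair lowers $U$ by at most the change in the $j$th term of $Z(p^*)$, and the new pair is independent of $p^*$. The Efron–Stein inequality therefore gives

$$
\mathrm{Var}\,U\le CN^{-2}\big(N+\mathbb E|\Gamma^\top p^*|^2\big)=O(1/N).
$$

So $U\le c_0$ with probability tending to one. On this event, homogeneity gives, for every $p$,

$$
Z(p)\ge2c_0|p|-c_0\max\big(|p|,\ |p|_1/(\delta\sqrt N)\big).
$$

This proves (a) with $R=c_0/\delta$.

**(b)** By the minimax theorem and part (a),

$$
\max_{y\in\Delta_N}\min_{p\in\Delta_M}p^\top(\varepsilon\sqrt N\Gamma y-f)\ge\min_{p\in\Delta_M}\big(c_0\varepsilon\sqrt N|p|-\varepsilon R-|p||f|\big)\ge-\varepsilon R.\qquad\square
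$$

The lemma applies to $G$, and to $-G(\lambda)^\top/|\lambda|$ for each fixed $\lambda$. In both cases $b$ depends only on the law of the rates.

### B. Nearly Feasible Solutions

**Lemma 3:** Let $\mathcal C\subseteq\mathbb R_+^{K_1}$ and $\mathcal D\subseteq\mathbb R_+^{K_2}$ be closed convex cones. Let $\Gamma$ be an $MK_1\times NK_2$ matrix with $M/N\to\beta\in(0,\infty)$, whose entries are i.i.d. from a fixed bounded law with mean zero and variance one. Suppose that $w:\mathbb R^{K_2}\to\mathcal D$ and $\kappa\in\mathbb R$ satisfy $\mathbb E\,\mathbf 1^\top w(h)=1$, $\rho=\|w(h)\|<\infty$, and

$$
\sqrt\beta\,\|\Pi_{\mathcal C}(\rho g+\kappa\mathbf 1)\|\le\mathbb E\,h^\top w(h).\tag{IV.9}
$$

Then, in probability,

$$
N^{-1/2}\min\big\{|\Pi_{\mathcal C^M}(\kappa\mathbf 1-\sqrt N\,\Gamma y)|:\ y\in\mathcal D^N,\ \mathbf 1^\top y=1\big\}\to0 .
$$

PROOF. Fix $\eta>0$. Set $w$ to zero where it is large, and renormalize. We may then assume that $|w|\le L$ and that (IV.9) holds with $\eta$ added on the right. Let

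$$
W=\{v\in\mathcal D^N:\ \mathbf 1^\top v=N,\ |v|_\infty\le2L\},\qquad
f(\Gamma)=\min_{v\in W}|\Pi_{\mathcal C^M}(\kappa\mathbf 1-\Gamma v/\sqrt N)|.
$$

Since $y=v/N$ is allowed in the statement, it suffices to prove $\mathbb Ef^2\le5\eta^2N$ for large $N$.

*Gaussian entries.* Let $U$ be the intersection of $\mathcal C^M$ with the unit ball. By the minimax theorem,

$$
f(\Gamma)=\max_{u\in U}\min_{v\in W}u^\top(\kappa\mathbf 1-\Gamma v/\sqrt N).
$$

Apply (II.3) with $V=W/\sqrt N$, and bound the resulting max-min by the min-max. The term $\xi|u||v|$ contributes $O(1)$, so

$$
\mathbb Ef\le O(1)+\mathbb E\min_{v\in W}\Big(\big|\Pi_{\mathcal C^M}(\kappa\mathbf 1+|v|g/\sqrt N)\big|-h^\top v/\sqrt N\Big)_+ .
$$

Take the blocks $v_j$ proportional to $w(h_j)$, with $\mathbf 1^\top v=N$. This vector lies in $W$ with probability tending to one. By the law of large numbers, the positive part at this $v$, divided by $\sqrt N$, converges in probability to a number at most $\eta$. The minimum divided by $\sqrt N$ is also bounded in $L^2$. Thus $\mathbb Ef\le(\eta+o(1))\sqrt N$. As $f$ is $O(1)$-Lipschitz in $\Gamma$, its variance is $O(1)$, and $\mathbb Ef^2\le(\eta^2+o(1))N$.

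*Smoothing.* The function $\varphi_0(z)=|\Pi_{\mathcal C}(\kappa\mathbf 1-z)|^2$ is convex and has a 2-Lipschitz gradient. Put $\varphi(z)=\mathbb E\varphi_0(z+\delta g)$. Then $\varphi_0\le\varphi\le\varphi_0+K_1\delta^2$ and $|\nabla\varphi|^2\le4\varphi$, and the second and third derivatives of $\varphi$ are bounded.

Let $z_i(v)$ be the $i$th block of $\Gamma v/\sqrt N$, and let $H(v)=\sum_i\varphi(z_i(v))$. Let $W_0\subseteq W$ be a $\delta$-net in the sup norm with $\log|W_0|=O(N)$. Moving $v$ to the net changes $\Gamma v/\sqrt N$ by at most $\delta\sqrt{K_2}$ times the operator norm of $\Gamma$. For small $\delta$ and Gaussian entries, we therefore have $\mathbb E\min_{W_0}H\le3\eta^2N$ for large $N$. Choose a constant $\zeta$ so large that

$$
F(\Gamma)=-\zeta^{-1}\log\sum_{v\in W_0}e^{-\zeta H(v)}
$$

lies between $\min_{W_0}H-\eta^2N$ and $\min_{W_0}H$.

*General entries.* Let $\langle\cdot\rangle$ be the average over $W_0$ with weights $e^{-\zeta H}$. Let primes denote derivatives with respect to one entry in the $i$th block of rows. Then

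$$
F'''=\langle H'''\rangle-3\zeta\big(\langle H'H''\rangle-\langle H'\rangle\langle H''\rangle\big)+\zeta^2\big\langle(H'-\langle H'\rangle)^3\big\rangle,
$$

and so $|F'''|\le CN^{-3/2}\langle1+\varphi(z_i)^{3/2}\rangle$.

By Chebyshev's association inequality, this average can only increase if we delete the factor $e^{-\zeta\varphi(z_i)}$ from the weights. The remaining weights do not depend on block $i$. Furthermore, $\mathbb E|z_i(v)|^3$ is bounded uniformly over $v\in W$, for any mixture of Gaussian, original and zero entries. Setting the chosen entry to $x$ rather than zero changes $z_i(v)$ by at most $C|x|$.

Now replace the Gaussian entries by the original ones, one at a time, and expand $F$ about zero in the entry being replaced. The terms of order at most two have the same expectation under both laws. By the preceding bounds, the remainder has expectation $O(N^{-3/2})$. There are $O(N^2)$ entries, so $\mathbb EF$ changes by $O(\sqrt N)$ in total. For the original entries we conclude that $\mathbb Ef^2\le\mathbb E\min_{W_0}H\le5\eta^2N$ for large $N$. $\square$

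### C. Proof of Proposition 1

PROOF. **(a)** By (II.2), we must show that $\kappa_n(S)\to\kappa\triangleq-a(S)$. Let $\tau$ attain the maximum in (III.7). Put $\theta=\theta_S(\tau)$, $s=\psi'(\tau)$ and $s'=\psi_S'(\theta)$.

Differentiating $\sqrt\alpha\,\psi_S(\theta_S(\tau))=\chi(\tau)$ gives $\sqrt\alpha\,s'\theta_S'=-\tau\psi''$. Optimality of $\tau$ gives $\theta_S'=\kappa\psi''$. Together with the definitions, these yield

$$
\begin{aligned}
\theta&=\kappa s,&\qquad\sqrt\alpha\,\psi_S(\theta)&=\psi(\tau)-\tau s,\\
\tau&=-\sqrt\alpha\,\kappa s',&\psi(\tau)&=\sqrt\alpha\,(\psi_S(\theta)-\theta s').
\end{aligned}\tag{IV.10}
$$

*Primal solution.* Apply Lemma 3 with $\Gamma=G$, $\mathcal C=\mathrm{cone}(S)$, $\mathcal D=\mathbb R_+$ and $w(h)=(h+\tau)_+/(\psi(\tau)s)$. Here $\rho=1/s$ and $\mathbb E\,hw=(\psi(\tau)-\tau s)/s$. The first line of (IV.10) shows that (IV.9) holds with equality.

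We obtain $y\in\Delta_n$ such that $e=\Pi_{\mathcal C^m}(\kappa\mathbf 1-\sqrt nGy)\ge0$ satisfies $|e|/\sqrt n\to0$ in probability. The vector $\kappa\mathbf 1-\sqrt nGy-e$ lies in the polar cone of $\mathcal C^m$. Hence every block satisfies

$$
\lambda^\top(\sqrt nGy+e)_i\ge\kappa,\qquad\forall\lambda\in S.
$$

Let $\varepsilon\to0$ so slowly that $|e|\le c_0\varepsilon\sqrt n$ w.h.p. Lemma 2(b) with $f=e$ supplies a vector $y'\in\Delta_n$. The plan $\tilde y=(1-\varepsilon)y+\varepsilon y'$ satisfies

$$
\sqrt nG\tilde y\ge(1-\varepsilon)(\sqrt nGy+e)-\varepsilon R\mathbf 1 .
$$

Thus $\kappa_n(S)\ge(1-\varepsilon)\kappa-\varepsilon R$ w.h.p.

*Dual solution.* Apply Lemma 3 with $\Gamma=-G^\top$, $\mathcal C=\mathbb R_+$, $\mathcal D=\mathrm{cone}(S)$, $\beta=1/\alpha$, and with $-\sqrt\alpha\,\kappa$ in place of $\kappa$. Take $w(h)=\Pi_S(h+\theta\mathbf 1)/(\psi_S(\theta)s')$. Now $\rho=1/s'$ and $\mathbb E\,h^\top w=(\psi_S(\theta)-\theta s')/s'$, so the second line of (IV.10) gives (IV.9).

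We obtain $p\in\mathrm{cone}(S)^m$ with $\mathbf 1^\top p=1$ and

$$
\sqrt m\,G^\top p\le\sqrt\alpha\,\kappa\mathbf 1+e,\qquad e\ge0,\qquad|e|/\sqrt n\to0\ \text{ in probability}.
$$

Fix $\lambda^0\in S$, and again let $\varepsilon\to0$ slowly. Lemma 2(b), applied to $-G(\lambda^0)^\top/|\lambda^0|$ and $f=e/|\lambda^0|$, gives $q\in\Delta_m$ with $\varepsilon\sqrt m\,G(\lambda^0)^\top q\le-e+\varepsilon R\mathbf 1$. The vector $\tilde p$ with blocks $(1-\varepsilon)p_i+\varepsilon q_i\lambda^0$ is a convex combination of the constraints $(i,\lambda)$ with $\lambda\in S$. Therefore, w.h.p.,

$$
\kappa_n(S)\le\sqrt n\max_j(G^\top\tilde p)_j\le\sqrt{n/m}\,\big((1-\varepsilon)\sqrt\alpha\,\kappa+\varepsilon R\big),
$$

and the right side tends to $\kappa$.

**(b), (c)** Applying part (a) to an optimal cover in (III.8) gives the upper bound on $\mathrm{Adapt}_k$.

The lower bound must allow covers that depend on the data. Fix a finite $\eta$-net $X$ of $\Delta_K$. Any cover splits $X$ into at most $k$ nonempty classes $X_j$, and costs at least $\max_j\mathrm{Static}(\mathrm{conv}X_j)$. The closed $\eta$-neighborhoods of the sets $\mathrm{conv}X_j$ in $\Delta_K$ are regions that cover $\Delta_K$. So $\max_ja(\mathrm{conv}X_j)\ge a_k-C\eta$ by Lemma 1(a). Part (a) holds simultaneously for the convex hulls of the finitely many subsets of $X$, and $\eta$ is arbitrary. This proves the statement for $\mathrm{Adapt}_k$, and also part (c).

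Finally, $\mathrm{Static}(\{\lambda\})\le\mathrm{CompAdapt}\le\mathrm{Adapt}_k$ for every $\lambda$ and $k$. Since $a_k\to a_\infty$, the statement for $\mathrm{CompAdapt}$ follows. $\square$

## V. FINITE VERSUS POLYNOMIAL ADAPTABILITY

We next let the number of extreme points grow. We write $X_{n,K}\Rightarrow x$ if

$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(|X_{n,K}-x|>\eta)=0\quad\text{for every }\eta>0.
$$

In this section, constants do not depend on $K$.

**Proposition 2:** Fix $\alpha$ and the law of the rates, as in Section II-A. Then $a_1-a_\infty\sim\sqrt{2\log K}$ as $K\to\infty$, and we have

**(a)** If $k=k(K)$ satisfies $1+\log k=K^{\gamma+o(1)}$ with $0\le\gamma\le1$, then

$$
\mathrm{Frac}(\mathrm{Adapt}_k)\Rightarrow1-\sqrt{1-\gamma}.
$$

**(b)** For every fixed degree $D\ge1$,

$$
\mathrm{Frac}(\mathrm{Poly}_D)\Rightarrow1-\frac1{\sqrt{D+1}}.
$$

In this limit, polynomially many plans close a vanishing fraction of the gap. This agrees qualitatively with [5, Table I], where the gap grows with $K$ and the benefit of two or four plans falls. Degree $D$ beats $k$ plans when $\gamma<D/(D+1)$, and loses when $\gamma>D/(D+1)$. For affine adaptability the crossover is at $\gamma=1/2$.

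### A. Finite Adaptability

The lower bound rests on the following lemma. It says that a cover can reduce the largest value of $\psi_S^2$ only in proportion to the information it provides.

**Lemma 4:** If regions $S_1,\dots,S_k$ cover $\Delta_K$, then for every $\theta$,

$$
\max_j\psi_{S_j}(\theta)^2\ge K\psi(\theta)^2-2\log k .
$$

PROOF. Let $x=g+\theta\mathbf 1$. The closed sets $E_j=\{x':x'_+\in\mathrm{cone}(S_j)\}$ cover $\mathbb R^K$, so $\mathbb P(x\in E_j)\ge1/k$ for some $j$. For every $x'\in E_j$,

$$
|\Pi_{S_j}x|^2=\max_{u\in\mathrm{cone}(S_j)}\big(2u^\top x-|u|^2\big)\ge2(x'_+)^\top x-|x'_+|^2\ge|x_+|^2-|x-x'|^2 .
$$

The last inequality holds coordinate by coordinate. Optimize over $x'$, take expectations, and apply (II.4). $\square$

We can now prove the first part of Proposition 2.

PROOF. *Lower bound on $a_k$.* Let $\gamma<1$. For large $K$, define $t>0$ by $K\psi(-t)^2=2\log k+1/\alpha$. Since $\log(\psi(-t)^2)\sim-t^2/2$, we have $t\sim\sqrt{2(1-\gamma)\log K}$. By Lemma 4, every cover has a region $S$ with $\psi_S(-t)^2\ge1/\alpha$. As $\chi<1$, this forces $\theta_S(\tau)<-t$ for all $\tau$. As $\psi'<1$, we get $a(S)\ge t$. Hence $a_k\ge t$.

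*Upper bound on $a_k$.* Given $\eta\in(0,1)$, fix $\tau$ with $\psi'(\tau)\ge1-\eta$, and put $c_\eta=\chi(\tau)/\sqrt\alpha$. By (III.7), for $t>0$,

$$
\psi_S(-t)\le c_\eta\quad\Longrightarrow\quad a(S)\le t/(1-\eta).\tag{V.11}
$$

For $t=\sqrt{2\log K}$ we have $K\psi(-t)^2\to0$. So $a_1\le(1+o(1))\sqrt{2\log K}$, which settles the case $\gamma=0$.

For $0<\gamma<1$, let $q=\lfloor\log k/\log(K+1)\rfloor=K^{\gamma+o(1)}$. At most $(K+1)^q\le k$ vectors $\nu\in q^{-1}\mathbb Z_+^K$ satisfy $\mathbf 1^\top\nu\le1$. The nonempty sets

$$
S_\nu=\{\lambda\in\Delta_K:\ \nu\le\lambda\le\nu+q^{-1}\mathbf 1\}
$$

cover $\Delta_K$. Put $t=\sqrt{2\log(K/q)}$ and $Y=q^{-1}\sum_l(g_l-t)_+$. On $S_\nu$ we have $\lambda^\top g\le\nu^\top g+t+Y$ and $|\lambda|\ge\max(|\nu|,K^{-1/2})$. Since $|\nu|\le1$, formula (III.5) gives, for $L>0$,

$$
\psi_{S_\nu}(-t-2-L)\le\psi(-L)+\sqrt K\,\|(Y-2)_+\|.
$$

For $t\ge2$ we have $\mathbb Ee^{(g_1-t)_+}\le1+e^{-t^2/2}=1+q/K$. Thus $\mathbb Ee^{qY}\le e^q$, and $\|(Y-2)_+\|^2\le\mathbb Ee^{q(Y-2)}\le e^{-q}$. Choose $L$ with $\psi(-L)\le c_\eta/2$. Then (V.11) applies for large $K$, and gives $a_k\le(t+2+L)/(1-\eta)$.

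We have shown that $a_k/\sqrt{2\log K}\to\sqrt{1-\gamma}$ for $\gamma<1$. The case $\gamma=1$ follows by monotonicity in $k$, since $a_k\ge a_\infty$ and $|a_\infty|\le|a_*(\alpha)|$. In particular, $a_1-a_\infty\sim\sqrt{2\log K}$. Part (a) now follows from Proposition 1(b). $\square$

### B. Polynomial Adaptability

Let $\bar y=\mathbf 1/n$ be the uniform plan. If a polynomial policy $y$ has cost $Z$, then $y/Z+(1-\mathbf 1^\top y/Z)\bar y$ takes values in $\Delta_n$. Because the rates are nonnegative, this policy completes at least $1/Z$ of every product. Conversely, a policy with values in $\Delta_n$ can be rescaled as in (II.2). It follows that

$$
\mathrm{Poly}_D=\Big(\mu+\frac{\sigma\kappa_n^D}{\sqrt n}\Big)^{-1},\qquad
\kappa_n^D\triangleq\sup_y\ \min_{i,\lambda}\ \sqrt n\,(G(\lambda)y(\lambda))_i,
$$

where $y$ ranges over polynomial maps $\Delta_K\to\Delta_n$ of degree at most $D$. Put $T=\sqrt{2\log K}$. Since $\mathrm{CompAdapt}\le\mathrm{Poly}_D\le\mathrm{Static}$, Proposition 1 and Section V-A reduce part (b) to

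$$
\kappa_n^D/T\Rightarrow-1/\sqrt{D+1}.\tag{V.12}
$$

For a tuple $I=(l_1,\dots,l_D)\in\{1,\dots,K\}^D$, write $\lambda_I=\lambda_{l_1}\cdots\lambda_{l_D}$. Multiplying terms by powers of $\mathbf 1^\top\lambda$, we can write every policy as $y(\lambda)=\sum_I\lambda_Iy^I$.

Let $z=\sqrt nG\bar y$, so that $z_{il}$ is the margin of the uniform plan for product $i$ at vertex $l$. The $z_{il}$ are independent, have bounded moments of every order, and are asymptotically standard Gaussian.

The idea of the proof is that a policy of degree $D$ can correct about $K^{D/(D+1)}$ of the worst vertices for each product, and no more.

PROOF OF (V.12). Fix $0<\eta<1/(D+1)$.

*Construction of a policy.* Define $t>0$ by $e^{-t^2/2}=K^{-1/(D+1)-\eta}$, and let $x_{il}=(-z_{il}-t)_+$. Call a pair $(l,I)$ *active* if $l$ occurs in $I$, or if the entries of $I$ are distinct. Define $f^I\in\mathbb R^{mK}$ by

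$$
f^I_{il}=\begin{cases}(D+1)\,x_{il}\,x_{il_1}\cdots x_{il_D},&\text{if }(l,I)\text{ is active},\\0,&\text{otherwise.}\end{cases}
$$

Every tuple of length $D+1$ has a position whose entry $l$, together with the remaining entries $I$, forms an active pair. Indeed, take the position of a repeated entry if there is one, and any position otherwise. Expanding the power and using symmetry, we obtain

$$
\sum_{l,I}\lambda_l\lambda_If^I_{il}\ge(\lambda^\top x_i)^{D+1},\qquad\forall\lambda\in\Delta_K.\tag{V.13}
$$

As $n\to\infty$, each fixed positive moment of $x_{il}$ tends to a limit of at most $Ce^{-t^2/2}$. For given $I$, at most $D$ indices $l$ occur in $I$. Every other active pair involves $D+1$ independent factors. Hence $|f^I|^2/m$ converges in probability to a number at most

$$
Ce^{-t^2/2}+CKe^{-(D+1)t^2/2}\le CK^{-\eta}.
$$

Let $\varepsilon=K^{-\eta/3}$. For large $K$, w.h.p. we have $|f^I|\le c_0\varepsilon\sqrt n$ for all $I$. Apply Lemma 2(b) to $G$ and $f^I$, and mix the resulting plan, with weight $\varepsilon$, with $\bar y$. This gives $y^I\in\Delta_n$ with

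$$
\sqrt nGy^I\ge(1-\varepsilon)z+f^I-\varepsilon R\mathbf 1,\qquad R\le CT.
$$

The policy $y(\lambda)=\sum_I\lambda_Iy^I$ takes values in $\Delta_n$. By (V.13) and $z_{il}\ge-t-x_{il}$,

$$
\sqrt n\,(G(\lambda)y(\lambda))_i\ge-t-\lambda^\top x_i+(\lambda^\top x_i)^{D+1}-\varepsilon R\ge-t-1-\varepsilon R .
$$

Since $t=T\sqrt{1/(D+1)+\eta}$ and $\varepsilon R\to0$, this proves the lower bound in (V.12).

*No policy does better.* It suffices to consider policies whose margin is at least $-T$. Take the coefficients $y^I$ symmetric in the entries of $I$. We first bound them.

By polarization, $y^I$ is a linear combination of at most $2^D$ values $y(\lambda)$, with coefficients bounded in terms of $D$. Each such $\lambda$ is an average of at most $D$ vertices, so $|\lambda|\ge D^{-1/2}$. There are finitely many such points. At each of them, apply Lemma 2(a) to $-G(\lambda)^\top/|\lambda|$ with $p=y(\lambda)$. Here $\beta=1/\alpha$, so $R$ does not depend on $K$, and we get

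$$
c_0\sqrt m\,|y(\lambda)|\le R+\sqrt{Dm/n}\;T.
$$

Thus, w.h.p., all the policies under consideration satisfy

$$
|y^I|\le CT/\sqrt n\qquad\text{for all }I.\tag{V.14}
$$

Let $r=\lceil K^{D/(D+1)+\eta}\rceil$. For each product $i$, let $\lambda^i$ be the uniform distribution on the $r$ indices $l$ with the smallest $z_{il}$, with ties broken independently at random. Let $\Gamma_i\in\mathbb R^n$ be the $i$th row of $G(\lambda^i)$. Let $P$ be the projection orthogonal to $\mathbf 1$, and put

$$
v^I=\frac1m\sum_{i=1}^m\lambda^i_I\,P\Gamma_i .
$$

Since $y(\lambda^i)-\bar y$ is orthogonal to $\mathbf 1$, we have $\sqrt n\,\Gamma_i^\top y(\lambda^i)=(\lambda^i)^\top z_i+\sqrt n\,(P\Gamma_i)^\top y(\lambda^i)$. Averaging over $i$ and using (V.14), we see that the margin of the policy is at most

$$
\frac1m\sum_i(\lambda^i)^\top z_i+CT\sum_I|v^I|.\tag{V.15}
$$

This bound does not depend on the policy.

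As $n\to\infty$, the first term of (V.15) converges in probability to minus the expected mean of the $r$ largest of $K$ standard Gaussians. This expected mean is at least $(1-o(1))\sqrt{2\log(K/r)}$ as $K\to\infty$. Indeed, for any $\delta>0$, at least $r$ of the Gaussians exceed $(1-\delta)\sqrt{2\log(K/r)}$ with probability tending to one. On the remaining event, the mean of the $r$ largest is at least the mean of all $K$, whose absolute value has expectation at most one.

For the second term, note that the summands of $v^I$ are i.i.d. Permuting the stations preserves the law of the data and leaves $\lambda^i$ unchanged. Therefore $\mathbb E[\lambda^i_I\Gamma_i]$ is a multiple of $\mathbf 1$, and the summands have mean zero.

The Gram matrix of the $K$ rows of block $i$, divided by $n$, tends to the identity in $L^1$. So $|\Gamma_i|^2/n\to1/r$ in $L^1$. The support of $\lambda^i$ is a uniformly random set of size $r$. If $I$ has $j$ distinct entries, it follows that

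$$
\limsup_{n\to\infty}\mathbb E|v^I|^2\le\alpha^{-1}\,r^{-2D-1}\,(r/K)^j .
$$

At most $D^DK^j$ tuples have $j$ distinct entries. Consequently,

$$
\limsup_{n\to\infty}\mathbb E\sum_I|v^I|\le C\sum_{j=1}^D(Kr)^{j/2}\,r^{-D-1/2}\le C\Big(\frac{K^D}{r^{D+1}}\Big)^{1/2}\le CK^{-\eta}.
$$

By Markov's inequality, the second term of (V.15) tends to zero in the sense of $\Rightarrow$. Since $\sqrt{2\log(K/r)}\sim T\sqrt{1/(D+1)-\eta}$ and $\eta$ is arbitrary, the upper bound in (V.12) follows. $\square$

## VI. THE RATE OF CONVERGENCE

We now fix $K$ and let the number of plans grow in the limiting problem (III.8). Lemma 1(b) locates the most expensive scenarios. If $\alpha>1$, variability of the rates is harmful, and they are the vertices. If $\alpha<1$, variability is useful, and the most expensive scenario is the barycenter. If $\alpha=1$, all scenarios are equally expensive.

**Proposition 3:** Fix $K\ge2$ and $\alpha$. As $k\to\infty$,

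$$
a_k-a_\infty=\begin{cases}e^{-\Theta(k)},&\alpha>1,\\ \Theta\big(k^{-1/(K-1)}\big),&\alpha=1,\\ \Theta\big(k^{-2/(K-1)}\big),&\alpha<1,\end{cases}
$$

where the implied constants depend on $K$ and $\alpha$.

PROOF. Let $d=K-1$ and $0<\varepsilon<1/2$. Put $r(\lambda)=\varepsilon+a_\infty-a(\{\lambda\})$, and let $k(\varepsilon)$ be the least $k$ with $a_k\le a_\infty+\varepsilon$. We claim that, up to constant factors,

$$
k(\varepsilon)\asymp\int_{\Delta_K}r(\lambda)^{-d}\,d\lambda .\tag{VI.16}
$$

If $a(S)\le a_\infty+\varepsilon$, then Lemma 1(c) gives $r\ge c\,\mathrm{diam}(S)$ throughout $S$. So $S$ contributes at most a constant to the integral. This proves the lower bound.

For the upper bound, consider the balls in $\Delta_K$ with centers $\lambda$ and radii $\delta r(\lambda)$, for a small constant $\delta$. By the Vitali covering lemma, some disjoint family of these balls covers $\Delta_K$ once the radii are multiplied by five. By Lemma 1(a), each enlarged ball $S$ has $a(S)\le a(\{\lambda\})+r(\lambda)=a_\infty+\varepsilon$. Since $r$ is Lipschitz, $r\le2r(\lambda)$ on the original ball. Each original ball therefore contributes at least a positive constant to the integral. This proves (VI.16).

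It remains to evaluate the integral, using Lemma 1(b).

If $\alpha>1$, then $r-\varepsilon=a_*(\alpha)(1-|\lambda|)$ is comparable to the distance to the nearest vertex, and the integral is $\Theta(\log(1/\varepsilon))$.

If $\alpha=1$, then $r=\varepsilon$, and the integral is $\Theta(\varepsilon^{-d})$.

If $\alpha<1$, then $r-\varepsilon=|a_*(\alpha)|(|\lambda|-K^{-1/2})$ is comparable to the squared distance to the barycenter, and the integral is $\Theta(\varepsilon^{-d/2})$.

Inverting these three relations completes the proof. $\square$

## VII. AN EXAMPLE: BEATING THE NOMINAL COST

If every rate equals its mean, the optimal cost is $1/\mu$. We ask when $k$ plans can guarantee a lower cost in all scenarios. The answer involves $\psi_S(0)^2$, which is the statistical dimension [1] of the cone generated by $S$. Define

$$
\delta_k(K)\triangleq\min_{\Delta_K=S_1\cup\dots\cup S_k}\ \max_j\ \psi_{S_j}(0)^2 .
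$$

**Proposition 4:** Fix $K$ and $k$. Under the assumptions of Section II-A, we have

**(a)** If $\lim n/m>2\delta_k(K)$, then $\mathrm{Adapt}_k<1/\mu$ w.h.p. If $\lim n/m<2\delta_k(K)$, then $\mathrm{Adapt}_k>1/\mu$ w.h.p.

**(b)** $2\delta_1(K)=K$ and $2\delta_k(2)=1+1/k$.

**(c)** If $k\le2^{\lfloor K/2\rfloor}$, then $K-4\log k\le2\delta_k(K)\le K-\frac12\lfloor\log_2k\rfloor$.

PROOF. **(a)** By Lemma 1(b), $a_k$ has the sign of $2\alpha\delta_k(K)-1$. Apply Proposition 1(b).

**(b)** The first formula follows from (III.6). Integration in polar coordinates shows that a planar cone of angle $\phi\le\pi/2$ has statistical dimension $1/2+\phi/\pi$. Every cover of the quadrant by $k$ cones contains a cone of angle at least $\pi/(2k)$, and equal angles attain this bound.

**(c)** The lower bound is Lemma 4 with $\theta=0$. For the upper bound, choose $\lfloor\log_2k\rfloor$ disjoint pairs of coordinates, and split the quadrant of each pair along its diagonal. Statistical dimension is additive over products of cones, and each split lowers it by $1/4$. $\square$

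Thus the threshold for the static solution is $K$ stations per product. With two extreme points, $k$ plans lower it to exactly $1+1/k$, and the optimal regions divide the angle, rather than the segment, into equal parts. In the range of part (c), the reduction is proportional to the number of bits needed to name a plan.

## VIII. CONCLUSION

For the i.i.d. scheduling problem with unit costs, the limiting value of finite adaptability is given by a covering problem on the simplex. The answer does not depend on the law of the rates. It also makes the comparison with affine adaptability quantitative. For large $K$, affine adaptability closes a constant fraction of the gap, and finite adaptability overtakes it at $\exp(K^{1/2+o(1)})$ plans.

All our limits take $n\to\infty$ first, so they give no numerical prediction for the small instances tabulated in [5]. We have not treated unequal costs, binary schedules, or the dependent matrices of [5, Table II]. The limiting value of affine adaptability for fixed $K$, and the optimal regions in (III.8) for $K\ge3$, remain open.
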